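\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\m}{\mathfrak{m}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\pol}{pol}

\begin{document}

\title{A canonical dissipative quadratization\\ of polynomial ODE systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A canonical dissipative quadratization}
\institute{}
\maketitle

\begin{abstract}
A polynomial ODE system can be made quadratic by adjoining new variables, but a stable equilibrium may become unstable in the process. Cai and Pogudin repair this by adding stabilizers, with a gain that is increased until all the given equilibria pass a stability test. We ask whether the monomials can instead be rewritten, once and for all, so that no repair is needed.

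For systems of degree at most $k+1$, with the monomials of degree at most $k$ as variables, we prove that exactly one linear rewriting rule preserves all dissipative (linearly stable) equilibria of all systems. We give the rule and the resulting eigenvalues in closed form. Its dimension is the smallest possible among all dissipativity-preserving procedures for this class that use fixed polynomial variables and depend affinely on the system. We also show that, on exact and sufficiently rich data, least-squares fitting of a quadratic model of least Frobenius norm in these variables always preserves dissipativity if and only if the features come from a polynomial kernel. These results concern equilibria: the rule can destabilize a limit cycle.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

Many methods for analyzing, reducing, or learning a system of ordinary differential equations (ODEs) require its right-hand side to be at most quadratic. A polynomial system can always be brought to this form by \emph{quadratization}: one adjoins some polynomials as new variables and rewrites all the derivatives as quadratic expressions. The rewriting involves choices. They have no effect on the exact trajectories that come from the original system, but they decide whether a small error will decay or grow.

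Consider a scalar cubic equation $x'=p(x)$ and the new variable $y=x^2$. It is natural to replace $x^3$ by $xy$ and $x^4$ by $y^2$, but what should be done with $x^2$? Leaving it alone destroys the stability of the equilibrium $x=2$ of $x'=-x(x-1)(x-2)$. Replacing it by $y$, or by the average $(y+x^2)/2$, destroys the stability of the equilibrium $x=1$ of $x'=x(x-1)(x-2)$. However, the replacement
\begin{equation}\label{eq:third}
x^2\;\to\;\tfrac13\,y+\tfrac23\,x^2
\end{equation}
works for both equations, and in fact for every cubic: at an equilibrium $a$, the quadratic system has the eigenvalues $p'(a)$ and $\frac23p'(a)$. This paper extends~\eqref{eq:third} to all dimensions and degrees and shows that no other rule has this property.

Quadratization is classical~\cite{Kerner,CPSW}, and there are algorithms for minimizing the number of monomials it introduces~\cite{HFS,BP}. Its effect on stability was studied by Cai and Pogudin~\cite{CP}, following an artificial stabilization used in~\cite{KW}. They call an equilibrium \emph{dissipative} if the spectrum of the Jacobian lies in the open left half-plane, and they prove that every polynomial system has a quadratization preserving all such equilibria. Their algorithm takes the equilibria as input, subtracts multiples $\lambda h$ of relations such as $h=y-x^2$ (\emph{stabilizers}), and doubles the gain $\lambda$ until the Jacobians are stable. Cai and Zardini~\cite{CZ} optimize such gains at a chosen equilibrium to enlarge a certified region of attraction. Shevchenko, Liu, and Liu~\cite{SLL} reduce homogeneous systems of odd degree to cubic ones while preserving global asymptotic stability, using a penalty term computed from the system. In all these constructions, stability comes from a correction fitted to the system at hand. For quadratic models learned from data~\cite{QKPW,KN}, stability is promoted by regularization~\cite{SKP} or imposed by constraints~\cite{GPB}, and redundant coordinates have been identified as a source of instability in a related setting~\cite{ZRZC}.

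We ask whether there is a \emph{rewriting rule, independent of the system, that needs no correction}. We have not seen this question in the literature. For systems of degree at most $k+1$ in $n$ variables, where $k\geqslant2$, we obtain the following answer.
\begin{enumerate}
\item On the monomials of degree at most $k$, such a rule exists (Theorem~\ref{thm:exist}). We call it the \emph{polar rule}. At every equilibrium, each new eigenvalue is a convex combination of the original ones multiplied by a number in $(0,1)$.
\item No procedure that uses fixed polynomial variables, depends affinely on the system, and always preserves dissipativity can have fewer variables. If it has equally many, then they are the same up to an affine change (Theorem~\ref{thm:optimal}).
\item On these variables, every other linear rewriting rule loses dissipativity for some system (Theorem~\ref{thm:unique}).
\item Least-squares fitting with least Frobenius norm implicitly selects a rule. For features spanning the polynomials of degree at most $k$ and for exact, sufficiently rich data, it always preserves dissipativity if and only if the features come from a polynomial kernel (Theorem~\ref{thm:kernel}). Plain monomials never qualify, while suitably rescaled ones do.
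\end{enumerate}
As an algebraic operation, the polar rule is not new: it is the polar form, or blossom, of a polynomial~\cite{Ramshaw}, and its matrix is the catalecticant~\cite{Reznick}. Our contribution is its effect on stability and its characterization by this effect.

Section~\ref{sec:prelim} defines rewriting rules and computes the Jacobians they produce. The polar rule is analyzed in Section~\ref{sec:exist}, and its optimality and uniqueness are proved in Section~\ref{sec:unique}. Section~\ref{sec:alg} deals with its computation, in particular from data. Section~\ref{sec:cases} gives examples, including two that show the limits of the approach, and Section~\ref{sec:concl} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Preliminaries}\label{sec:prelim}

We fix $n\geqslant1$ and $k\geqslant2$. Let $P_d$ be the space of real polynomials of degree at most $d$ in $\bx=(x_1,\ldots,x_n)$. Unless stated otherwise, a \emph{system} is
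\[
\bx'=\bp(\bx),\qquad \bp=(p_1,\ldots,p_n)\in P_{k+1}^n .
\]
We write $L_\bp f=\sum_i p_i\,\partial f/\partial x_i$ for the derivative of $f$ along the system. For $\ba\in\R^n$, we denote by $\m_\ba^j$ the ideal of polynomials vanishing at $\ba$ to order at least $j$, and we set $\m_\ba=\m_\ba^1$.

\begin{definition}[Quadratization and dissipativity~\cite{CP}]
Let $\by=\bg(\bx)$ be a list of $m$ polynomials, called the \emph{new variables}. Put $\bz=(\bx,\by)$ and $\nu(\bx)=(\bx,\bg(\bx))$. A system $\bz'=\bq(\bz)$ of degree at most two is a \emph{quadratization} of $\bp$ if
\begin{equation}\label{eq:quadr}
q_i(\nu(\bx))=L_\bp\nu_i(\bx)\qquad\text{for }1\leqslant i\leqslant n+m.
\end{equation}
We say that $\bp$ is \emph{dissipative} at $\ba$ if $\bp(\ba)=0$ and the spectrum of the Jacobian $J(\bp)(\ba)$ lies in the open left half-plane. The quadratization is \emph{dissipative at $\ba$} if $\bq$ is dissipative at $\nu(\ba)$.
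\end{definition}

Let $V$ be the span of $1,\bx,\bg$, and let $V^2$ be the span of the products of two elements of $V$. The next two definitions formalize quadratization without tuning.

\begin{definition}[Scheme]
A \emph{scheme} consists of a fixed list $\bg$ of new variables and an affine map $\bp\mapsto\bq_\bp$ assigning to every $\bp\in P_{k+1}^n$ a quadratization with these variables. The scheme is \emph{dissipative} if $\bq_\bp$ is dissipative at $\nu(\ba)$ whenever $\bp$ is dissipative at $\ba$.
\end{definition}

\begin{definition}[Rewriting rule]
A \emph{rule} for the variables $\bg$ is a linear map $\sigma$ from $V^2$ to the polynomials of degree at most two in $\bz$ such that $\sigma(f)(\nu(\bx))=f(\bx)$ for all $f$. If $L_\bp V\subseteq V^2$ for all $\bp\in P_{k+1}^n$, then $\sigma$ defines the scheme
\begin{equation}\label{eq:rule}
z_i'=\sigma(L_\bp\nu_i),\qquad 1\leqslant i\leqslant n+m.
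\end{equation}
A rule is \emph{dissipative} if it defines a dissipative scheme.
\end{definition}

For monomial variables, a rule is simply a table with one replacement for each monomial. Schemes are more general. They may rewrite a monomial differently in different equations, and they may add stabilizers with gains that are constant or affine in the coefficients of $\bp$.

\begin{example}[Rules for scalar cubics]\label{ex:theta}
Let $n=1$, $k=2$, and $y=x^2$. For $\theta\in\R$, consider the rule that sends $1,x,x^2,x^3,x^4$ to $1,x,s_\theta,xy,y^2$, where $s_\theta=\theta y+(1-\theta)x^2$. It turns $x'=x(x-1)(x-2)$ into
\[
x'=xy-3s_\theta+2x,\qquad y'=2y^2-6xy+4s_\theta .
\]
The eigenvalues at $(1,1)$ are $-1$ and $10\theta-4$. For $x'=-x(x-1)(x-2)$, both right-hand sides change sign, and the eigenvalues at $(2,4)$ are $-2$ and $4-16\theta$. These two equations already force $\frac14<\theta<\frac25$.
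\end{example}

We call the variables \emph{full} if $1,\bx,\bg$ is a basis of $P_k$. Then $m=\binom{n+k}{k}-n-1$ and $L_\bp V\subseteq P_{2k}=V^2$, so every rule defines a scheme. Any two full lists differ by an invertible affine change of $\bz$, which does not affect eigenvalues. For $u\in P_k$, we write $[u]$ for the unique affine function of $\bz$ with $[u](\nu(\bx))=u(\bx)$.

Let $\sigma$ be a rule for full variables, and put $z_0=\nu_0=1$. For $f\in P_{2k}$, there is a unique symmetric matrix $H$ with $\sigma(f)=\sum_{i,j\geqslant0}H_{ij}z_iz_j$. We define
\begin{equation}\label{eq:pi}
F_f(\bx,\tx)=\sum_{i,j\geqslant0}H_{ij}\,\nu_i(\bx)\nu_j(\tx),
\qquad
\pi_\ba(f)=2\bigl(F_f(\ba,\bx)-f(\ba)\bigr).
\end{equation}
The polynomial $F_f$ is symmetric in its two arguments, has degree at most $k$ in each of them, satisfies $F_f(\bx,\bx)=f(\bx)$, and determines $\sigma(f)$. The linear map $\pi_\ba\colon P_{2k}\to P_k\cap\m_\ba$ describes the linearization of the rule at $\ba$.

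\begin{lemma}\label{lem:jac}
Let $\sigma$ be a rule for full variables, and let $\ba\in\R^n$.
\begin{enumerate}[label=(\alph*)]
\item The Jacobian of~\eqref{eq:rule} at $\nu(\ba)$ has the same characteristic polynomial as the operator $u\mapsto\pi_\ba(L_\bp u)$ on $P_k\cap\m_\ba$.
\item The map $\pi_\ba$ sends $P_{2k}\cap\m_\ba^2$ into $U_\ba:=P_k\cap\m_\ba^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating $\sigma(f)=\sum H_{ij}z_iz_j$, we find
\begin{equation}\label{eq:pigrad}
\pi_\ba(f)=\sum_{j\geqslant1}\frac{\partial\sigma(f)}{\partial z_j}(\nu(\ba))\,\bigl(\nu_j-\nu_j(\ba)\bigr).
\end{equation}
Hence the matrix of $\pi_\ba L_\bp$ in the basis $\nu_j-\nu_j(\ba)$ is the transposed Jacobian, which proves (a). Expanding $\sigma(f)$ around $\nu(\ba)$ and substituting $\bz=\nu(\bx)$ gives $f-f(\ba)-\pi_\ba(f)\in\m_\ba^2$, which proves (b). \qed
\end{proof}

We will repeatedly use the standard fact that the homogeneous polynomials of degree $j$ are spanned by the $j$-th powers of linear forms.

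%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Existence of a dissipative rule}\label{sec:exist}

Take the full variables $z_\gamma=\bx^\gamma$, $1\leqslant|\gamma|\leqslant k$, and keep the convention $z_0=1$. For a multi-index with $|\gamma|\leqslant d$, let $\binom d\gamma=d!/\bigl((d-|\gamma|)!\,\gamma_1!\cdots\gamma_n!\bigr)$.

\begin{definition}[Polar rule]
The \emph{polar rule} is given, for $|\gamma|\leqslant2k$, by
\begin{equation}\label{eq:polar}
\pol(\bx^\gamma)=\binom{2k}{\gamma}^{-1}\sum_{\substack{\alpha+\beta=\gamma\\ |\alpha|,|\beta|\leqslant k}}\binom k\alpha\binom k\beta\,z_\alpha z_\beta .
\end{equation}
The corresponding system~\eqref{eq:rule} is the \emph{polar quadratization} of $\bp$.
\end{definition}

By the multinomial theorem, \eqref{eq:polar} is equivalent to the identity
\begin{equation}\label{eq:power}
\pol(\ell^{2k})=[\ell^k]^2\qquad\text{for all }\ell\in P_1 .
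\end{equation}
Since the powers $\ell^{2k}$ span $P_{2k}$, this shows that $\pol$ is indeed a rule, and it defines $\pol$ for any full list of variables. For $n=1$ and $k=2$, we recover~\eqref{eq:third}.

\begin{theorem}\label{thm:exist}
Let $\ba$ be an equilibrium of $\bp\in P_{k+1}^n$, and let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $J(\bp)(\ba)$. Put $c_j=2\binom kj/\binom{2k}j$. Then the eigenvalues of the Jacobian of the polar quadratization at $\nu(\ba)$, with multiplicities, are
\begin{equation}\label{eq:spectrum}
c_{|\gamma|}\,(\gamma_1\lambda_1+\cdots+\gamma_n\lambda_n),\qquad \gamma\in\mathbb Z_{\geqslant0}^n,\quad 1\leqslant|\gamma|\leqslant k .
\end{equation}
In particular, the polar quadratization is dissipative at $\ba$ if and only if $\bp$ is.
\end{theorem}

The reason is that the polar rule acts diagonally on Taylor expansions, and does so at every point simultaneously.

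\begin{lemma}\label{lem:diag}
Let $f$ be homogeneous of degree $j$ in $\bx-\ba$, where $1\leqslant j\leqslant 2k$. For the polar rule, $\pi_\ba(f)=c_jf$. In particular, $\pi_\ba(f)=0$ if $j>k$.
\end{lemma}

\begin{proof}
Let $\ell$ be a linear form in $\bx-\ba$, and let $\tau\in\R$. By~\eqref{eq:power}, we have $F_{(1+\tau\ell)^{2k}}(\ba,\bx)=(1+\tau\ell(\bx))^k$. Comparing the coefficients of $\tau^j$ gives $\binom{2k}jF_{\ell^j}(\ba,\bx)=\binom kj\ell^j$. Thus $\pi_\ba(\ell^j)=c_j\ell^j$, and the claim follows by linearity. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:exist}]
Let $A=J(\bp)(\ba)$, and let $L_A$ be the derivative along $\bx'=A(\bx-\ba)$. If $u$ is homogeneous of degree $j$ in $\bx-\ba$, then so is $L_Au$, and $L_\bp u-L_Au\in\m_\ba^{j+1}$. By Lemma~\ref{lem:diag}, the operator $\pi_\ba L_\bp$ is therefore block triangular with respect to the degree in $\bx-\ba$. Its diagonal blocks are the operators $c_jL_A$ on the forms of degree $j$, for $1\leqslant j\leqslant k$.

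The spectrum of $L_A$ on forms is classical. Over $\mathbb C$, choose linear coordinates in which $A$ is triangular. Then $L_A$ is triangular in the lexicographically ordered monomials of degree $j$, with diagonal entries $\sum_i\gamma_i\lambda_i$, $|\gamma|=j$. Now Lemma~\ref{lem:jac}(a) gives~\eqref{eq:spectrum}. The last assertion holds because $c_1=1$ and $c_2,\ldots,c_k>0$. \qed
\end{proof}

Unlike a large gain, the polar rule does not introduce fast modes.

\begin{corollary}\label{cor:euler}
At every equilibrium, the Jacobians of $\bp$ and of its polar quadratization have the same spectral radius. The explicit Euler method is linearly asymptotically stable there for the same step sizes $h>0$ in both systems.
\end{corollary}

\begin{proof}
Since $c_{j+1}/c_j=(k-j)/(2k-j)<1/2$, the numbers $jc_j$ strictly decrease for $1\leqslant j\leqslant k$, starting from $1$. So each number in~\eqref{eq:spectrum} is a convex combination of the $\lambda_i$ times a factor in $(0,1]$, and the $\lambda_i$ themselves occur. Discs centered at zero and the disc $|1+h\lambda|<1$ are closed under these operations. \qed
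\end{proof}

\begin{remark}
The new modes may be slow. At a dissipative equilibrium, the distance from the spectrum to the imaginary axis is multiplied by $kc_k=2k/\binom{2k}{k}$. This is $2/3$ for cubic and $3/10$ for quartic systems, and it decays exponentially in~$k$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Optimality and uniqueness}\label{sec:unique}

This section shows that both the variables and the coefficients of the polar rule are forced.

\begin{theorem}\label{thm:optimal}
Every dissipative scheme for $P_{k+1}^n$ has at least $\binom{n+k}{k}-n-1$ new variables. If it has exactly this many, then its variables are full.
\end{theorem}

\begin{theorem}\label{thm:unique}
For full variables, the polar rule is the only dissipative rule. More precisely, let $\sigma\neq\pol$ be a rule for full variables whose quadratization of $\bx'=-\bx$ is dissipative at the origin. Then there are $\bp\in P_{k+1}^n$ and a dissipative equilibrium $\ba$ of $\bp$ such that the Jacobian of~\eqref{eq:rule} at $\nu(\ba)$ has a positive eigenvalue.
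\end{theorem}

Together with Theorem~\ref{thm:exist}, these immediately give the following.

\begin{corollary}
Among the dissipative rules for $P_{k+1}^n$, over all lists of polynomial variables, the polar rule is the unique one with the fewest variables, up to an affine change of $\bz$.
\end{corollary}

\begin{remark}
Uniqueness holds for rules and does not extend to schemes. For $n=1$ and $k=2$, subtracting $y-x^2$ from the second equation of the polar quadratization lowers the new eigenvalue by one and gives another dissipative scheme.
\end{remark}

\subsection{The number of variables}

The divergence of a quadratic vector field is an affine function, so its composition with $\nu$ lies in $V$. We will see that dissipativity forces these functions to span a large space. For a scheme, define a linear map $D\colon P_{k+1}^n\to V$ by
\[
D\bp=\bigl(\dv(\bq_\bp-\bq_{\mathbf 0})\bigr)\circ\nu .
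\]

\begin{proposition}\label{prop:trace}
For a dissipative scheme, there are polynomials $r_0,r_1,\ldots,r_n$ with $r_0\geqslant1$ on $\R^n$ such that
\[
D\bp=r_0\dv\bp+r_1p_1+\cdots+r_np_n\qquad\text{for all }\bp\in P_{k+1}^n .
\]
\end{proposition}

\begin{proof}
Fix $\ba$ and consider the linear functional $\delta(\bp)=(D\bp)(\ba)-(\dv\bp)(\ba)$. Suppose that $\bp$ is dissipative at $\ba$, with Jacobian $A$. Differentiating~\eqref{eq:quadr} at $\ba$ gives
\[
J(\bq_\bp)(\nu(\ba))\cdot J(\nu)(\ba)=J(\nu)(\ba)\cdot A .
\]
The matrix $J(\nu)(\ba)$ is injective. So, as in~\cite{CP}, the spectrum of $J(\bq_\bp)(\nu(\ba))$ contains that of $A$ with multiplicities. The remaining eigenvalues have negative real parts, and taking traces gives $(\dv\bq_\bp)(\nu(\ba))\leqslant(\dv\bp)(\ba)$. We apply this to $\tau\bp$, divide by $\tau$, and let $\tau\to+\infty$ to obtain $\delta(\bp)\leqslant0$.

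Now suppose that $\bp(\ba)=0$ and $J(\bp)(\ba)$ is nilpotent, possibly zero. Then $\ba-\bx+\tau\bp$ is dissipative at $\ba$ for every real $\tau$, so $\delta(\bp)=0$. Nilpotent matrices span the traceless ones. Hence $\delta(\bp)=0$ whenever $\bp(\ba)=0$ and $(\dv\bp)(\ba)=0$, and $\delta$ is a linear combination of the functionals $(\dv\bp)(\ba),p_1(\ba),\ldots,p_n(\ba)$.

This proves the formula with some functions $r_0,\ldots,r_n$, and $\delta(\ba-\bx)\leqslant0$ gives $r_0(\ba)\geqslant1$. These functions are polynomials, since $r_i=D\be_i$ and $r_0=D(x_1\be_1)-x_1r_1$, where $\be_1,\ldots,\be_n$ is the standard basis. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:optimal}]
For $|\gamma|\leqslant k$, Proposition~\ref{prop:trace} gives
\begin{equation}\label{eq:lowest}
D(x_1\bx^\gamma\be_1)=r_0(\mathbf 0)(\gamma_1+1)\,\bx^\gamma+\text{terms of higher degree}.
\end{equation}
These elements of $V$ are linearly independent, even modulo $\m_{\mathbf 0}^{k+1}$. Therefore $1+n+m\geqslant\dim V\geqslant\binom{n+k}k$.

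Assume that equality holds. Then $1,\bx,\bg$ is a basis of $V$, and the polynomials~\eqref{eq:lowest} form another one. In particular, $D$ is onto $V$, and $V\cap\m_{\mathbf 0}^{k+1}=0$. We claim that $r_1=\cdots=r_n=0$. If $n\geqslant2$, then for $j\neq i$ we have $D(x_j^{k+1}\be_i)=r_ix_j^{k+1}\in V\cap\m_{\mathbf 0}^{k+1}$, so $r_i=0$.

If $n=1$, then $\dim P_{k+1}>\dim V$, so there are nonzero $u,v\in P_{k+1}$ with $Du=0$ and $Dv=1$. After subtracting a multiple of $u$ from $v$, we may assume that their degrees differ. With primes denoting $d/dx$, we have
\[
r_0\,(uv'-u'v)=u\,Dv-v\,Du=u,\qquad \deg(uv'-u'v)=\deg u+\deg v-1 .
\]
Thus $\deg r_0\leqslant1$, and $r_0\geqslant1$ forces $r_0$ to be constant. Comparing degrees in $r_0u'=-r_1u$ gives $r_1=0$.

In both cases $V=r_0\dv(P_{k+1}^n)=r_0P_k$. Since $1\in V$, the polynomial $r_0$ is constant, and $V=P_k$. \qed
\end{proof}

\subsection{The coefficients of the rule}

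In this subsection the variables are full. The proof of Theorem~\ref{thm:unique} is organized around the following property, which the polar rule has by Lemma~\ref{lem:diag}.

\begin{definition}[Local rule]
A rule is \emph{local at $\ba$} if $\pi_\ba$ vanishes on $P_{2k}\cap\m_\ba^{k+1}$, that is, if $\pi_\ba(f)$ depends only on the Taylor polynomial of $f$ of degree $k$ at $\ba$.
\end{definition}

\begin{proposition}\label{prop:nonlocal}
Suppose that a rule is not local at $\ba$ and that $\pi_\ba$ is invertible on $U_\ba$. Then there is $\bp\in P_{k+1}^n$, dissipative at $\ba$, such that $\pi_\ba L_\bp$ has an eigenvector in $U_\ba$ with a positive eigenvalue.
\end{proposition}

\begin{proposition}\label{prop:local}
A rule that is local at every point of $\R^n$ is the polar rule.
\end{proposition}

\begin{proof}[of Theorem~\ref{thm:unique}]
It suffices to prove the second assertion. For $\bp=-\bx$, the operator $L_\bp$ maps $U_{\mathbf 0}$ onto itself, and $\pi_{\mathbf 0}L_\bp$ is injective on $U_{\mathbf 0}$ by the hypothesis and Lemma~\ref{lem:jac}(a). So $\pi_{\mathbf 0}$ is invertible on $U_{\mathbf 0}$. In the basis $(\bx-\ba)^\gamma$, $2\leqslant|\gamma|\leqslant k$, the matrix of $\pi_\ba$ on $U_\ba$ is polynomial in $\ba$. Hence it is invertible for a dense set of points $\ba$.

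By Proposition~\ref{prop:local}, the rule fails to be local at some point. The set of such points is open, since it is defined by the condition that $\pi_\ba((\bx-\ba)^\gamma)\neq0$ for some $\gamma$ with $k<|\gamma|\leqslant2k$. So it meets the dense set above, and we conclude by Proposition~\ref{prop:nonlocal} and Lemma~\ref{lem:jac}(a). \qed
\end{proof}

For Proposition~\ref{prop:nonlocal}, we will take a univariate polynomial killed by a component of $\pi_\ba$ and split it into two factors. One will give the system and the other the eigenvector. The next lemma provides a real factorization that survives perturbation. We write $\R[t]_d$ for the polynomials in $t$ of degree at most $d$.

\begin{lemma}\label{lem:factor}
Let $W\subseteq\R[t]_{2k-2}$ be a $k$-dimensional subspace different from $t^{k-1}\R[t]_{k-1}$. Then there are a nonzero $u_0\in\R[t]_{k-2}$ and $w_0\in\R[t]_k$ such that $u_0w_0\in W$, $w_0(0)<0$, and
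\begin{equation}\label{eq:sylvester}
w_0\,\R[t]_{k-2}+u_0\,\R[t]_k=\R[t]_{2k-2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $e$ be the least order of vanishing at $0$ of an element of $W$, attained by $f_0$. Since $t^{k-1}\R[t]_{k-1}$ also has dimension $k$, it does not contain $W$, so $e\leqslant k-2$. Choose an open interval $I\subset(0,\infty)$ containing no zero of $f_0$. Evaluations at the points of $I$ span the dual space of $W$. Hence there are $t_1<\cdots<t_k$ in $I$ and $f_1\in W$ with $f_1(t_i)=(-1)^i$.

For small $c$, the polynomial $f=f_1-cf_0$ has a root in each interval $(t_i,t_{i+1})$. The rational function $f_1/f_0$ is nonconstant and so has finitely many critical values. Excluding these and at most one more value of $c$, we obtain $f\in W$ that has $k-1$ simple positive roots and has order exactly $e$ at $0$.

Let $u_0$ be the product of $t^e$ and the linear factors of $k-2-e$ of these roots, and let $w_0=\pm f/u_0$, with the sign chosen so that $w_0(0)<0$. Then $u_0$ and $w_0$ are coprime, $\deg u_0=k-2$, and $\deg w_0\leqslant k$. The Sylvester map $(u,w)\mapsto w_0u+u_0w$ on the $2k$-dimensional space $\R[t]_{k-2}\times\R[t]_k$ therefore has kernel $\R\cdot(u_0,-w_0)$. Its image has dimension $2k-1$, which is~\eqref{eq:sylvester}. \qed
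\end{proof}

\begin{proof}[of Proposition~\ref{prop:nonlocal}]
Let $\Pi$ be the restriction of $\pi_\ba$ to $U=U_\ba$. By Lemma~\ref{lem:jac}(b), the map $\rho=\Pi^{-1}\pi_\ba$ is a projection of $P_{2k}\cap\m_\ba^2$ onto $U$.

\emph{Choice of coordinates.} Since the rule is not local at $\ba$, there are a linear form $t$ in $\bx-\ba$ and an integer $j$ with $k<j\leqslant2k$ such that $\rho(t^j)\neq0$. Pick a point $\bb$ at which neither $t$ nor $\rho(t^j)$ vanishes. Complete $t$ to a system of affine coordinates $t,s_2,\ldots,s_n$ in which all the $s_i$ vanish at $\ba$ and $\bb$. Then $\ba$ is the origin, and $\rho(t^j)$ is not identically zero on the $t$-axis.

Write $U=U_1\oplus U_2$, where $U_1=t^2\R[t]_{k-2}$ and $U_2$ consists of the elements vanishing on the $t$-axis. For $n=1$, we have $U_2=0$. Let $\rho_1,\rho_2$ be the corresponding components of $\rho$. The map $f\mapsto\rho_1(t^2f)$ from $\R[t]_{2k-2}$ to $U_1$ is onto, so its kernel $W$ has dimension $k$. The monomial $t^{j-2}$ lies in $t^{k-1}\R[t]_{k-1}$ but not in $W$. Let $u_0,w_0$ be given by Lemma~\ref{lem:factor}.

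\emph{The system and the eigenvector.} For $u\in\R[t]_{k-2}$, $w\in\R[t]_k$, $v\in U_2$, and $\varepsilon>0$, define a system $\bp$ and a polynomial $h\in U$ by
\[
t'=t\,w(t),\quad s_i'=-s_i/\varepsilon\quad(2\leqslant i\leqslant n),
\qquad
h=\int_0^t\tau u(\tau)\,d\tau+\varepsilon v .
\]
This system has degree at most $k+1$, and it is dissipative at $\ba$ if $w(0)<0$. Let $E=\sum_is_i\,\partial/\partial s_i$. This operator multiplies each monomial in $U_2$ by a positive integer, so it is invertible on $U_2$. We have
\[
L_\bp h=t^2uw+\varepsilon\,tw\,\partial_tv-Ev,
\]
and all three terms lie in $P_{2k}\cap\m_\ba^2$. Applying $\Pi^{-1}$, we see that the equation $\pi_\ba(L_\bp h)=\varepsilon h$ is equivalent to
\[
\Phi(u,w,v,\varepsilon):=\rho(t^2uw)-Ev+\varepsilon\,\rho(tw\,\partial_tv)-\varepsilon\,\Pi^{-1}h=0 .
\]

\emph{Solving the equation.} The map $\Phi$ takes values in $U$ and is polynomial in all its arguments, so it is also defined at $\varepsilon=0$. There its components in $U_1$ and $U_2$ are
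\[
\rho_1(t^2uw)\qquad\text{and}\qquad\rho_2(t^2uw)-Ev .
\]
Both vanish at $(u_0,w_0,v_0)$, where $v_0=E^{-1}\rho_2(t^2u_0w_0)$. At this point, the derivative of the first component in $(u,w)$ is onto $U_1$ by~\eqref{eq:sylvester}. The derivative in $v$ does not affect the first component and is onto $U_2$. By the implicit function theorem, for all small $\varepsilon>0$ the equation $\Phi=0$ has a solution close to $(u_0,w_0,v_0)$. For this solution $w(0)<0$ and $u\neq0$. Thus $\bp$ is dissipative at $\ba$, and $h\neq0$ is an eigenvector with eigenvalue $\varepsilon$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:local}]
By~\eqref{eq:pi}, locality means that $F_f(\ba,\tx)=0$ for all $\ba$ and all $f\in P_{2k}\cap\m_\ba^{k+1}$. Fix a nonzero linear form $\mu(\bx)$ and consider
\[
C(\tau,\bx,\tx)=F_{(\tau+\mu)^{2k}}(\bx,\tx).
\]
This polynomial has degree at most $2k$ in $\tau$ and at most $k$ in each of $\bx$ and $\tx$. For $0\leqslant i<k$, the derivative $\partial_\tau^iC$ is a constant multiple of $F_{(\tau+\mu)^{2k-i}}$. It vanishes at $\bx=\ba$, $\tau=-\mu(\ba)$, because $(\mu-\mu(\ba))^{2k-i}\in\m_\ba^{k+1}$. Since $\ba$ is arbitrary, $(\tau+\mu(\bx))^k$ divides $C$. By symmetry, so does $(\tau+\mu(\tx))^k$.

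These two divisors are coprime, and the degree bounds show that $C$ is a constant multiple of their product. Setting $\tx=\bx$ shows that the constant is~$1$. Hence $\sigma(\ell^{2k})=[\ell^k]^2$ for all nonconstant $\ell\in P_1$, and by continuity for all $\ell\in P_1$. This is~\eqref{eq:power}. \qed
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Algorithms}\label{sec:alg}

If $\bp$ is known, its polar quadratization is obtained by expanding $L_\bp\bx^\gamma$ and substituting~\eqref{eq:polar}. No equilibria or eigenvalues are computed, and the coefficients of $\bp$ may be symbolic parameters.

Suppose instead that only samples of $\bp$ are available, and that a quadratic model is fitted to the lifted data, as in~\cite{QKPW} but without dimension reduction. The data lie on the image of $\nu$, so they cannot distinguish between different quadratizations. The pseudoinverse, or ridge regression with a vanishing penalty, then selects the solution of least norm. This is Algorithm~\ref{alg:fit}. We call a finite set of points \emph{rich} if no nonzero element of $P_{2k}$ vanishes on it.

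\begin{algorithm}[ht]
\caption{Least-norm quadratic model}\label{alg:fit}
\begin{description}
\item[Input] a basis $\varphi=(\varphi_0,\ldots,\varphi_N)^\top$ of $P_k$ (the \emph{features}), a rich set $X\subset\R^n$, and the values of $\bp$ on $X$.
\item[Output] a quadratic system in the full variables $\bz$.
\end{description}
\begin{enumerate}[label=\textbf{(Step~\arabic*)}, leftmargin=*, align=left, labelsep=2pt, itemsep=0pt]
\item For $1\leqslant i\leqslant N$ and $\ba\in X$, compute $d_i(\ba)=\nabla\nu_i(\ba)\cdot\bp(\ba)$.
\item For each $i$, among the symmetric matrices $H$ that minimize $\sum_{\ba\in X}\bigl(\varphi(\ba)^\top H\varphi(\ba)-d_i(\ba)\bigr)^2$, let $H_i$ have the least Frobenius norm.
\item \textbf{Return} the system $z_i'=[\varphi]^\top H_i[\varphi]$, $1\leqslant i\leqslant N$.
\end{enumerate}
\end{algorithm}

The \emph{kernel} of the features is $K(\bx,\tx)=\varphi(\bx)^\top\varphi(\tx)$. We call it a \emph{polynomial kernel} if $K=R^k$, where $R(\bx,\tx)=(1,\bx)B(1,\tx)^\top$ for a symmetric positive definite matrix $B$. The basic example is
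\begin{equation}\label{eq:weights}
\varphi_\gamma=\sqrt{\tbinom k\gamma}\;\bx^\gamma\quad(|\gamma|\leqslant k),\qquad K=(1+\bx\cdot\tx)^k .
\end{equation}
These features are orthonormal for the Bombieri inner product, whose connection with powers of linear forms is classical~\cite{Reznick}.

\begin{theorem}\label{thm:kernel}
Fix a basis $\varphi$ of $P_k$ and a rich set $X$. For every $\bp\in P_{k+1}^n$, Algorithm~\ref{alg:fit} with exact data returns a quadratization of $\bp$. The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item for every such $\bp$, the output is dissipative at all dissipative equilibria of $\bp$;
\item for every such $\bp$, the output is the polar quadratization;
\item $K$ is a polynomial kernel.
\end{enumerate}
\end{theorem}

\begin{proof}
The symmetric matrices $H$ with $\varphi^\top H\varphi=0$ form the orthogonal complement of the span of the matrices $\varphi(\ba)\varphi(\ba)^\top$, $\ba\in\R^n$. So every $f\in P_{2k}$ has a unique representation $f=\varphi^\top H\varphi$ with $H$ in this span, and it is the one of least norm. Setting $\sigma(f)=[\varphi]^\top H[\varphi]$ defines a rule, which satisfies
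\begin{equation}\label{eq:square}
\sigma(u^2)=[u]^2\qquad\text{for every scalar multiple $u$ of }K(\ba,\cdot),\quad \ba\in\R^n .
\end{equation}
Since $X$ is rich and $L_\bp\nu_i\in P_{2k}$, the minimizers in Step~2 are exactly the representations of $L_\bp\nu_i$. Thus the output is~\eqref{eq:rule}. If $\sigma=\pol$, then (b) holds. Next, (b) implies (a) by Theorem~\ref{thm:exist}, and (a) implies $\sigma=\pol$ by Theorem~\ref{thm:unique}. It remains to show that $\sigma=\pol$ is equivalent to (c).

If $K=R^k$ as in (c), then~\eqref{eq:square} gives $\sigma(\ell^{2k})=[\ell^k]^2$ for all scalar multiples $\ell$ of the functions $R(\ba,\cdot)$. These are dense in $P_1$ because $B$ is invertible, so $\sigma=\pol$.

Conversely, let $\sigma=\pol$ and fix $\ba$. We have $K(\ba,\ba)>0$ because $1\in P_k$. Expand $u=K(\ba,\cdot)/K(\ba,\ba)$ as $1+u_1+\cdots+u_k$, with $u_j$ homogeneous of degree $j$ in $\bx-\ba$. By~\eqref{eq:square}, $F_{u^2}(\ba,\bx)=u(\bx)$, and Lemma~\ref{lem:diag} turns this into
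\[
2u_j=c_j\Bigl(2u_j+\sum_{0<i<j}u_iu_{j-i}\Bigr),\qquad 2\leqslant j\leqslant k .
\]
Since $c_j<1$ for $j\geqslant2$, these equations determine $u_2,\ldots,u_k$ from $u_1$. By~\eqref{eq:power}, the polynomial $(1+u_1/k)^k$ satisfies them as well, so $u=(1+u_1/k)^k$.

Choose an open ball $\Omega$ around the origin with $K>0$ on $\Omega\times\Omega$. By what we have just shown, the symmetric function $R=K^{1/k}$ on $\Omega\times\Omega$ is affine in its second argument, and hence in each argument. So $R=(1,\bx)B(1,\tx)^\top$ with $B$ symmetric, and $K=R^k$ holds as a polynomial identity. We have $B_{00}=R(\mathbf0,\mathbf0)>0$. For nonzero $\bx\in\Omega$, the vectors $\varphi(\mathbf0)$ and $\varphi(\bx)$ are not proportional, so the Cauchy--Schwarz inequality gives $R(\mathbf0,\bx)^2<R(\mathbf0,\mathbf0)R(\bx,\bx)$. This says that the Schur complement of $B_{00}$ is positive definite. Therefore $B$ is positive definite. \qed
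\end{proof}

\begin{example}[Plain monomials]\label{ex:plain}
For the features $\varphi_\gamma=\bx^\gamma$, the least-norm rule replaces $\bx^\gamma$ by the average of $z_\alpha z_\beta$ over the ordered pairs with $\alpha+\beta=\gamma$. If one minimizes the sum of the squared coefficients of the quadratic polynomial instead, the average is over unordered pairs. In the replacement of $x_1^2$, the new variable $z_{(2,0,\ldots,0)}$ gets the weight $2/3$ in the first case and $1/2$ in the second. Its polar weight is $c_2=(k-1)/(2k-1)<1/2$, so neither rule is polar.

For $\bx'=-\bx$, both rules give a diagonal Jacobian with negative entries at the origin. By Theorem~\ref{thm:unique}, for all $n\geqslant1$ and $k\geqslant2$, each of them makes some dissipative equilibrium exponentially unstable, however many exact samples are supplied. The scaling~\eqref{eq:weights} in Algorithm~\ref{alg:fit} removes this failure.
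\end{example}

Locality also gives a guarantee when the true system is not polynomial.

\begin{corollary}
Let $\bp$ be a $C^{2k+1}$ vector field that is dissipative at $\ba$, let $X$ be rich, and let $K$ be a polynomial kernel. For all sufficiently small $\varepsilon>0$, the model computed by Algorithm~\ref{alg:fit} from the values of $\bp$ on $\ba+\varepsilon X$ has a dissipative equilibrium, which tends to $\nu(\ba)$ as $\varepsilon\to0$.
\end{corollary}

\begin{proof}
The model is $z_i'=\pol(f_{i,\varepsilon})$, where $f_{i,\varepsilon}\in P_{2k}$ is the least-squares fit to $L_\bp\nu_i$ on $\ba+\varepsilon X$. Let $f_i$ be the Taylor polynomial of $L_\bp\nu_i$ of degree $2k$ at $\ba$. Then $f_{i,\varepsilon}-f_i$ is the fit to data of size $O(\varepsilon^{2k+1})$. Its coefficients are $O(\varepsilon^{2k+1})$ in the variables $(\bx-\ba)/\varepsilon$, and hence $O(\varepsilon)$ in $\bx-\ba$.

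So the models converge to $z_i'=\pol(f_i)$, which has the equilibrium $\nu(\ba)$. By~\eqref{eq:pigrad} and Lemma~\ref{lem:diag}, its Jacobian there does not change if $\bp$ is replaced by its Taylor polynomial of degree $k$. By Theorem~\ref{thm:exist}, this equilibrium is dissipative. It persists for small $\varepsilon$ by the implicit function theorem and the continuity of eigenvalues. \qed
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Case studies}\label{sec:cases}

\subsection{A bistable family}

The equation $x'=-x(x-b)(x-2b)$ with $b>0$ is dissipative at $0$ and $2b$. In~\cite[Section~4.2]{CP}, it is quadratized with $y=x^2$, and the gain is found separately for each $b$. It grows from $8$ at $b=1$ to $65536$ at $b=100$. The polar quadratization uses the same variable and reads
\[
x'=-xy+b\,(y+2x^2)-2b^2x,\qquad y'=-2y^2+6bxy-\tfrac43b^2(y+2x^2).
\]
At both $(0,0)$ and $(2b,4b^2)$, its eigenvalues are $-2b^2$ and $-\frac43b^2$. One formula thus preserves bistability for all $b$, and by Corollary~\ref{cor:euler} it leaves the admissible Euler steps at these equilibria unchanged.

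\subsection{The price of not tuning}

For scalar equations of degree at most $k+1$, the smallest dissipative scheme has exactly $k-1$ new variables, by Theorems~\ref{thm:exist} and~\ref{thm:optimal}. With a gain tuned to the equation, far fewer suffice. Let $r=\lceil\sqrt k\rceil$ and
\[
\Gamma=\{0,\ldots,r\}\cup\{ir\mid 0\leqslant ir\leqslant k\}\cup\{k-r,\ldots,k\}.
\]
Then $\Gamma+\Gamma=\{0,\ldots,2k\}$, so the $O(\sqrt k)$ monomials $x^e$ with $e\in\Gamma$, $e\geqslant2$, quadratize every such equation. Each of these exponents is a sum of two positive elements of $\Gamma$, which means that the variables are inner-quadratic in the sense of~\cite{CP}. By~\cite[Corollary~1]{CP}, the right-hand side of an inner-quadratic quadratization can be adjusted so that all dissipative equilibria are preserved. For large $k$, Theorem~\ref{thm:optimal} shows that no such adjustment can depend affinely on the equation.

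\subsection{A limit cycle}

Let $n=k=2$, and let $S$ be the symmetric matrix of the errors $S_{ij}=y_{ij}-x_ix_j$. Applying~\eqref{eq:pigrad} and Lemma~\ref{lem:diag} with $\ba=\bx$ and $c_2=1/3$, we obtain
\[
\pol(f)=f(\bx)+\frac16\sum_{i,j}\frac{\partial^2f}{\partial x_i\partial x_j}(\bx)\,S_{ij}+O(\|S\|^2).
\]
In the polar quadratization, $S_{ij}'=\pol(x_ip_j+x_jp_i)-x_i\pol(p_j)-x_j\pol(p_i)$. Therefore
\[
S'=\tfrac13\bigl(AS+SA^\top\bigr)+O(\|S\|^2),\qquad A=J(\bp)(\bx).
\]
Along a lifted trajectory, the linearized equation has the solutions $S=\xi\xi^\top$ with $\xi'=\frac13A\xi$. The factor $\frac13$ is harmless when $A$ is constant, but it matters when $A$ is periodic.

Identify $\R^2$ with $\mathbb C$ and consider $\zeta'=(1+\mathrm i)\zeta-(1+2\mathrm i)|\zeta|^2\zeta$. Since $|\zeta|'=|\zeta|-|\zeta|^3$, the solution $\zeta=e^{-\mathrm it}$ is an exponentially stable limit cycle. Along it, $A\xi=-\mathrm i\xi-(1+2\mathrm i)(\xi+\zeta^2\bar\xi)$. The substitution $\xi=\zeta(\eta_1+\mathrm i\eta_2)$ turns $\xi'=\frac13A\xi$ into
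\[
\eta_1'=-\tfrac23(\eta_1+\eta_2),\qquad\eta_2'=-\tfrac23\eta_1 ,
\]
which has the eigenvalue $(\sqrt5-1)/3>0$. So the lifted cycle is unstable. By Theorem~\ref{thm:unique}, no rule for planar cubic systems with full variables preserves both the dissipative equilibria and the exponentially stable limit cycles.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Conclusions}\label{sec:concl}

For polynomial systems of a given degree, dissipative equilibria can be preserved without locating them and without choosing a gain. The polar rule does this with the fewest variables possible for an affine scheme, and it is the only rewriting rule of that size that does. On these variables, fitting with least Frobenius norm finds it precisely when the features come from a polynomial kernel.

Our lower bound concerns schemes that handle all systems of a given degree. It would be useful to know which sparse families, such as networks of locally coupled oscillators, admit dissipative rules with far fewer variables. We also leave open whether a rule with more variables than a full list can preserve stable limit cycles as well.

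%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
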